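\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSb}{\overline{\mathcal{S}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Phase Transition of\\ Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

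\begin{abstract}
The Donoho--Tanner curve gives the number of Gaussian measurements that $\ell_1$ minimization needs at each sparsity level. For total variation (TV) minimization, this number also depends on the positions and signs of the jumps, and the known bounds in terms of sparsity do not match. In this work, we determine the exact worst-case curve for anisotropic and isotropic TV in every dimension, and for $\ell_1$ analysis with sign-alternating filters. At sparsity fraction $\eps$, the curve is $\inf_{t\ge0}\{\eps(1+\kappa^2t^2)+(1-\eps)\rho(t)\}$, where $\kappa$ is an explicit constant and $\rho$ is the risk of denoising pure noise. A checkerboard patch on a flat background attains it. In one dimension, we express $\rho$ through a linear integral equation, which also gives the curve for randomly placed jumps. As a consequence, recovering all signals of length $n$ with $s$ jumps has a sharp threshold at $\pi\sqrt{2sn/3}$ measurements when $1\ll s\ll n$.
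\end{abstract}

\begin{IEEEkeywords}
statistical dimension, phase transition, total variation, $\ell_1$ analysis, minimax denoising.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{redicting} how many measurements a convex program needs is a basic task in compressed sensing. Suppose that $\bx\in\R^n$ is observed through a matrix $\bm{A}\in\R^{m\times n}$ with i.i.d.\ standard normal entries. We say that $\bx$ is \emph{recovered} if it is the unique solution of
\begin{align}
\mathsf{P}_f:\quad\min_{\bz\in\R^n}f(\bz)\quad\mathrm{s.t.}\quad\bm{A}\bz=\bm{A}\bx,
\end{align}
where $f$ is a convex function that promotes the structure of $\bx$. Recovery switches from unlikely to likely as $m$ crosses the statistical dimension $\delta(\bx)$ of the descent cone of $f$ at $\bx$ \cite{almt}. With $\bg$ a standard Gaussian vector, the usual upper-bound on this quantity \cite{stojnic,crpw,almt} is
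\begin{align}\label{eq.U}
\delta(\bx)\le U(\bx):=\inf_{t\ge0}J_{\bx}(t),\qquad J_{\bx}(t):=\E\,\dist^2(\bg,t\,\partial f(\bx)).
\end{align}
For $f=\|\cdot\|_1$ and any vector with $\eps n$ non-zero entries, $U(\bx)/n$ equals
\begin{align}\label{eq.DT}
\inf_{t\ge0}\big\{\eps(1+t^2)+(1-\eps)\,\E(|g|-t)_+^2\big\},\qquad g\sim\mathcal{N}(0,1),
\end{align}
which is the Donoho--Tanner curve \cite{dt,stojnic,almt}.

For total variation (TV) and $\ell_1$ analysis, Daei, Haddadi, Amini and Lotz \cite{dhal} showed that $U(\bx)$ is close to $\delta(\bx)$ whenever a parameter $\beta$ of the subdifferential is bounded. This does not yet produce a curve. The boundedness of $\beta$ is not guaranteed, and $U(\bx)$ is evaluated by simulation, one signal at a time. Three questions remain:
\begin{enumerate}
\item Which signals with $s$ jumps are the hardest to recover?
\item What replaces \eqref{eq.DT} for TV minimization of signals, images and volumes?
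\item Can the curve be evaluated without simulation?
\end{enumerate}
We answer the first two in every dimension, and the third in dimension one.

\subsection{Motivation}
The number of measurements must be chosen before the signal is seen, often from a bound $s$ on its sparsity. The relevant quantity is then
\begin{align}
\delta^*(s):=\sup_{\bx\in\Sigma_s}\delta(\bx),
\end{align}
where $\Sigma_s$ is the set of signals with at most $s$ non-zero analysis coefficients. For the $\ell_1$ norm, all supports of a given size and all signs are equivalent. For TV they are far from equivalent. In one dimension, $s$ well separated jumps need only $s\,\mathrm{polylog}(n)$ measurements \cite{gms}, while $s$ adjacent jumps can need order $\sqrt{sn}$ \cite{caixu}. Finding $\delta^*(s)$ is therefore an extremal problem over exponentially many cones.

\subsection{Contributions}
\begin{enumerate}
\item \textit{The exact curve.} We prove that $\delta^*(s)/n$ is asymptotically equal to
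\[
\psi(\eps)=\inf_{t\ge0}\big\{\eps(1+\kappa^2t^2)+(1-\eps)\rho(t)\big\}.
\]
Here $\eps$ is the fraction of non-zero coefficients, and $\rho(t)$ is the risk per pixel of the denoiser associated with $tf$ on pure noise. In dimension $d$, the constant is $\kappa=2d$ for anisotropic TV and $\kappa=2\sqrt d$ for isotropic TV. Higher-order differences and the discrete Laplacian are also covered.

\item \textit{A least favorable signal.} A checkerboard patch on a flat background asymptotically maximizes $J_{\bx}(t)$ for all $t$ at once. As a result, $\psi$ is also the minimax denoising risk, in agreement with the principle of Donoho, Johnstone and Montanari \cite{djm}.

\item \textit{Explicit results in one dimension.} A single linear integral equation gives both the worst-case curve and the curve for random jumps. For $1\ll s\ll n$, the threshold is $(1+o(1))\pi\sqrt{2sn/3}$, both for the hardest signal and for uniform recovery of $\Sigma_s$.
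\end{enumerate}

\subsection{Notation}
Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The vector $\bu_{\cS}$ agrees with $\bu$ on the index set $\cS$ and is zero on the complement $\cSb$. We write $a_+=\max(a,0)$. The standard normal density is $\varphi$, and $\overline\Phi(y)=\int_y^\infty\varphi$. The unit vectors of $\mathbb{Z}^d$ are $e_1,\dots,e_d$, and $\chi(v)=(-1)^{v_1+\dots+v_d}$ is the checkerboard pattern. The letter $C$ denotes constants that depend only on the dimension $d$ and the filter, and may change from line to line.

\subsection{Outline}
Section \ref{sec.geom} recalls the necessary convex geometry. Section \ref{sec.related} states two earlier results that we use and reviews what is known for TV. Section \ref{sec.main} presents the main results, and Section \ref{sec.concl} concludes. The proofs are in the appendices.

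\section{Convex Geometry}\label{sec.geom}
\subsection{Subdifferentials and Statistical Dimension}
Throughout, the rows of an analysis operator $\Om$ are split into $p$ blocks $\Om_b$, and
\[
f(\bx)=\sum_{b=1}^p\|\Om_b\bx\|.
\]
Blocks of one row give $f=\|\Om\cdot\|_1$. Let $\cS=\{b:\Om_b\bx\ne\bm0\}$, so that $\Sigma_s=\{\bx:|\cS|\le s\}$. Put $\bs_b=\Om_b\bx/\|\Om_b\bx\|$ for $b\in\cS$ and $\bs_b=\bm0$ otherwise. Then
\begin{align}\label{eq.K}
\partial f(\bx)=\mathcal{K}_{\cS,\bs}:=\{\Om^T\by:\ \by_{\cS}=\bs,\ \|\by_b\|\le1\text{ for all }b\}.
\end{align}
The descent cone $\mathcal{D}(f,\bx)$ is the set of $\bz$ with $f(\bx+t\bz)\le f(\bx)$ for some $t>0$. Its polar is generated by $\partial f(\bx)$, and its statistical dimension is
\[
\delta(\bx)=\E\,\dist^2\big(\bg,\mathrm{cone}(\partial f(\bx))\big).
\]

\subsection{Success and Failure of $\mathsf{P}_f$}
\begin{thm}[{\cite[Theorem II]{almt}, \cite[Corollary 3.3]{crpw}}]\label{thm.known}
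Let $0<\zeta<1$. If $m\ge\delta(\bx)+\sqrt{8n\log(4/\zeta)}$, then $\bx$ is recovered with probability at least $1-\zeta$. If $m\le\delta(\bx)-\sqrt{8n\log(4/\zeta)}$, it is recovered with probability at most $\zeta$. Moreover, if $m\ge\delta(\bx)+1$, then
\begin{align}\label{eq.gordon}
\PP\{\bx\text{ is not recovered}\}\le\exp\Big(-\tfrac12\big(\sqrt{m-1}-\sqrt{\delta(\bx)}\big)^2\Big).
\end{align}
\end{thm}

\section{Related Works}\label{sec.related}
The first result below passes from $U$ to $\delta$. It extends a bound of Foygel and Mackey \cite{fm}, who required $\bz_0\in\partial f(\bx)$.

\begin{result}[{\cite[Theorem 2]{dhal}}]\label{res.beta}
Suppose that $\bx\neq\bm0$, and that $\bz_0\ne\bm0$ satisfies $\langle\bz-\bz_0,\bz_0\rangle=0$ for all $\bz\in\partial f(\bx)$. Let $\beta=\min_{\bz\in\partial f(\bx)}\|\bz\|/\|\bz_0\|$. Then
\[
\inf_{t\ge0}\E\,\dist(\bg,t\,\partial f(\bx))\le\E\,\dist\big(\bg,\mathrm{cone}(\partial f(\bx))\big)+1.6+4\beta.
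\]
\end{result}

\begin{result}[\cite{oh}]\label{res.oh}
Let $\mathrm{prox}_{tf}(\by)=\arg\min_{\bz}\{\frac12\|\by-\bz\|^2+tf(\bz)\}$. Then
\[
\sup_{\nu>0}\ \nu^{-2}\,\E\|\mathrm{prox}_{\nu tf}(\bx+\nu\bg)-\bx\|^2=J_{\bx}(t).
\]
\end{result}

\subsection{Explanations}
A distance function is $1$-Lipschitz, so its variance under the Gaussian measure is at most one. Result \ref{res.beta} thus implies
\begin{align}\label{eq.beta}
\sqrt{U(\bx)}\le\sqrt{\delta(\bx)}+2.6+4\beta.
\end{align}
We use this when all subgradients at $\bx$ agree on a set $\cQ$ of pixels. Their common restriction $\bz_0=\bz_{\cQ}$ then satisfies the hypothesis, although it need not be a subgradient.

Since $f$ is homogeneous and $\Sigma_s$ is a cone, Result \ref{res.oh} shows that the minimax denoising risk is
\begin{align}\label{eq.M}
M(s):=\inf_{t\ge0}\sup_{\bx\in\Sigma_s}\E\|\mathrm{prox}_{tf}(\bx+\bg)-\bx\|^2=\inf_{t\ge0}\sup_{\bx\in\Sigma_s}J_{\bx}(t).
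\end{align}
In particular, $\delta^*(s)\le M(s)$.

\subsection{Existing Results for TV}
\begin{itemize}
\item {\bf Characterizations.} It was proposed in \cite{djm} that phase transitions coincide with minimax denoising risks, and the proposal was tested numerically for one-dimensional TV. Zhang, Xu, Cai and Lai \cite{zxcl} proved that $U(\bx)$ locates the transition in one dimension, without evaluating it analytically.

\item {\bf Explicit bounds.} Upper-bounds in terms of $s$ are given in \cite{krz,dha1}. They remain a positive fraction of $n$ as $s/n\to0$. A signal-dependent upper-bound appears in \cite{gkm}, and a lower-bound in \cite{dha2}. The upper-bounds use a subgradient whose free part is an explicit odd function of $\Om\bg$. We also use an odd function of $\bg$, but take the optimal one for the zero signal and control it through symmetry.

\item {\bf Orders of magnitude.} In one dimension, Cai and Xu \cite{caixu} showed that $C\sqrt{sn}\log n$ measurements suffice for uniform recovery, and that a small constant times $\sqrt{sn}$ are necessary. Their lower-bound uses a burst of alternating signs, which is the one-dimensional case of our extremal signal. In higher dimensions, $s\,\mathrm{polylog}(n)$ measurements suffice \cite{nw,caixu}.
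\end{itemize}
To our knowledge, matching bounds on $\delta^*(s)/n$ were not available in any dimension.

\section{Main Results}\label{sec.main}
Signals are indexed by $\{0,\dots,N-1\}^d$, so $n=N^d$. There are $q$ blocks \emph{anchored} at each pixel $v$, so $p=qn$. Each of them involves only pixels in the window $v+\{0,\dots,w\}^d$, and we assume $N>w+1$. We consider two families.
\begin{itemize}
\item[(A)] {\bf Alternating filters.} Let $h:\{0,\dots,w\}^d\to\R$ be non-zero with $\chi(y)h(y)\ge0$ for all $y$. Let $h_1,\dots,h_q$ be the distinct filters obtained from $h$ by permuting the $d$ coordinates. The blocks are single rows, and
\[
(\Om\bx)_{v,j}=\sum_yh_j(y)\,x_{v+y},\qquad\kappa:=q\|h\|_1.
\]
This includes the $\ell_1$ norm ($\kappa=1$), anisotropic TV ($\kappa=2d$), differences of order $\ell$ along the axes ($\kappa=2^\ell d$), and the discrete Laplacian ($\kappa=4d$).

\item[(B)] {\bf Isotropic TV.} Here $d\ge2$, $q=w=1$, and
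\[
\Om_v\bx=(x_v-x_{v+e_i})_{i=1}^d,\qquad\kappa:=2\sqrt d.
\]
\end{itemize}
With \emph{periodic boundary}, indices are taken modulo $N$. With \emph{free boundary}, the rows that wrap around are replaced by zero.

For the periodic operator, define
\begin{align}
\rho_N(t):=\frac{J_{\bm0}(t)}{n}=\frac1n\,\E\|\mathrm{prox}_{tf}(\bg)\|^2,\qquad\rho(t):=\lim_{N\to\infty}\rho_N(t).
\end{align}
The limit exists by Lemma \ref{lem.boundary} in Appendix \ref{app.main}. For $0<\eps\le1$, put
\begin{align}\label{eq.psi}
\Psi(\eps,t):=\eps(1+\kappa^2t^2)+(1-\eps)\rho(t),\qquad\psi(\eps):=\inf_{t\ge0}\Psi(\eps,t).
\end{align}
We write $\Psi_N$ for the same expression with $\rho_N$ in place of $\rho$.

For $1\le k\le N-3w$, the \emph{checkerboard patch} $\bx^{(k)}$ equals $\chi$ on the cube $\{w,\dots,k+3w-1\}^d$ and is zero elsewhere. Its non-zero blocks are anchored in $\{0,\dots,k+3w-1\}^d$, so there are at most $q(k+3w)^d$ of them.

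\begin{thm}\label{thm.main}
Let $f$ belong to family (A) or (B), with periodic or free boundary. There is a constant $C$ with the following property. Let $1\le s\le p$ and $\eps=s/p$, and suppose that $\eps N\ge C$. Let $\bx^\star=\bx^{(k)}\in\Sigma_s$, where $k=\lfloor\eps^{1/d}N\rfloor-3w$. Then
\begin{align}\label{eq.main}
\Big(1-\frac{C}{\sqrt{\eps N}}\Big)n\psi(\eps)\le\delta(\bx^\star)\le\delta^*(s)\le M(s)\le\Big(1+\frac{C}{\sqrt{\eps N}}\Big)n\psi(\eps).
\end{align}
In particular, let $N\to\infty$ with $s/p\to\eps_0\in(0,1)$ and $m/n\to\alpha$. If $\alpha>\psi(\eps_0)$, then the probability of recovering $\bx$ tends to one, uniformly in the choice of $\bx\in\Sigma_s$. If $\alpha<\psi(\eps_0)$, then the probability of recovering $\bx^\star$ tends to zero.
\end{thm}
Proof. See Appendix \ref{app.main}.

\medskip
The theorem rests on two matching inequalities. Neither has an error term.

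\begin{prop}\label{prop.upper}
Let the boundary be periodic. Let $\cS$ be any set of blocks, and let $\bs$ be supported on $\cS$ with $\|\bs_b\|\le1$ for all $b$. Then, for all $t\ge0$,
\[
\E\,\dist^2(\bg,t\,\mathcal{K}_{\cS,\bs})\le n\,\Psi_N(|\cS|/p,\,t).
\]
\end{prop}

\begin{prop}\label{prop.lower}
Let the boundary be periodic. Then, for all $t\ge0$,
\[
J_{\bx^{(k)}}(t)\ge n\,\Psi_N(k^d/n,\,t).
\]
Moreover, for either boundary, Result \ref{res.beta} applies to $\bx^{(k)}$ with $\beta\le(1+3w/k)^{d/2}$.
\end{prop}
Proof. See Appendices \ref{app.upper} and \ref{app.lower}.

\begin{rem}
For the $\ell_1$ norm, $\rho(t)=\E(|g|-t)_+^2$ and \eqref{eq.psi} is \eqref{eq.DT}. In that case the formula is linear in $\eps$ for each $t$ because the coordinates do not interact. For TV they do interact. Proposition \ref{prop.upper} shows that mixing jumps with flat regions is never worse than keeping the two apart.
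\end{rem}

\begin{rem}
We do not claim that $\beta$ is bounded for every signal. It tends to one at the extremal signal, and this is enough to make \eqref{eq.U} asymptotically exact for the worst-case curve.
\end{rem}

\subsection{Evaluation of $\rho$}
In any dimension, $\rho(t)$ can be estimated by denoising one sample of white noise. Indeed, $\|\mathrm{prox}_{tf}(\bg)\|$ is $1$-Lipschitz in $\bg$. With Lemma \ref{lem.boundary}, this shows that $\|\mathrm{prox}_{tf}(\bg)\|/\sqrt n$ estimates $\sqrt{\rho(t)}$ with root mean square error at most $\sqrt{2/n}+2\kappa t\sqrt{dw/N}$.

In one dimension no simulation is needed. For the rest of this section, let
\[
f(\bx)=\sum_{i=1}^{n-1}|x_i-x_{i+1}|,
\]
so that $\kappa=2$ and the relative error in \eqref{eq.main} is $C/\sqrt s$. For $t,a\ge0$ and $0\le\theta\le1$, let $F_a$ be the bounded solution of
\begin{align}\label{eq.fredholm}
F_a(y)=\overline\Phi(y+a+t)+\int_{-t}^t\varphi(y+a-z)\Big[\frac\theta2+(1-\theta)F_a(z)\Big]dz,\qquad y\in\R.
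\end{align}
The integral operator has norm at most $\PP\{|g|\le t\}<1$ on bounded functions. Hence the solution is unique, and iteration converges to it geometrically. Define
\begin{align}\label{eq.R}
R_\theta(t):=4\int_0^\infty\Big[\int_t^\infty F_a(y)\,dy+\frac\theta2\int_{-t}^tF_a(y)\,dy\Big]da.
\end{align}

\begin{thm}\label{thm.oned}
For one-dimensional TV, the following hold.
\begin{enumerate}
\item We have $\rho=R_0$. Thus the worst-case curve is $\psi(\eps)=\inf_{t\ge0}\{\eps(1+4t^2)+(1-\eps)R_0(t)\}$.
\item Fix $0<\theta\le1$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ and equal to $1,-1,0$ with probabilities $\theta/2,\theta/2,1-\theta$. If $\bx\in\R^n$ satisfies $\mathrm{sgn}(x_i-x_{i+1})=\sigma_i$ for $i<n$, then almost surely
\[
\lim_{n\to\infty}\frac{\delta(\bx)}{n}=\inf_{t\ge0}R_\theta(t).
\]
\end{enumerate}
\end{thm}
Proof. See Appendix \ref{app.oned}.

\medskip
Our last result removes the logarithmic gap in \cite{caixu} and identifies the constant.

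\begin{thm}\label{thm.sharp}
For one-dimensional TV and all integers $0\le s<n$,
\begin{align}\label{eq.finite}
\delta^*(s)\le n\,\psi\Big(\frac{s+1}{n}\Big)\le s+1+\pi\sqrt{\tfrac23(s+1)(n-s-1)}.
\end{align}
Now let $s\to\infty$ and $s/n\to0$, and fix $0<\gamma<1$.
\begin{enumerate}
\item If $m\ge(1+\gamma)\pi\sqrt{2sn/3}$, then with probability tending to one, a single matrix $\bm A$ recovers all $\bx\in\Sigma_s$.
\item If $m\le(1-\gamma)\pi\sqrt{2sn/3}$, then with probability tending to one, the fixed signal $\bx^\star\in\Sigma_s$ is not recovered.
\end{enumerate}
\end{thm}
Proof. See Appendix \ref{app.sharp}.

\section{Conclusion}\label{sec.concl}
We determined the worst-case phase transition of TV minimization in every dimension and found a signal that attains it. The curve has the same form as the Donoho--Tanner curve and equals the minimax denoising risk. In one dimension it is given by an integral equation. For $d\ge2$ it involves the signal-independent function $\rho$, for which we have no closed form.

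\appendices

\section{Proof of Proposition \ref{prop.upper}}\label{app.upper}
We first collect some facts that are used in this appendix and the next two. Put $\mu=\kappa^2/q$. In family (A), each row of the periodic $\Om$ has $\ell_1$ norm $\|h\|_1$, and each column has $\ell_1$ norm $q\|h\|_1$. Hence
\begin{align}\label{eq.gram}
\sum_{b'}|\langle\Om_b,\Om_{b'}\rangle|\le q\|h\|_1^2=\mu\qquad\text{for every }b.
\end{align}
It follows that $\|\Om\|^2\le\mu$. This bound also holds in family (B), where $\mu=4d$ and $\Om$ is the matrix of anisotropic TV. It persists when rows are replaced by zero.

Fix $t\ge0$. Among the minimizers of $\|\bg-\Om^T\bu\|$ subject to $\max_b\|\bu_b\|\le t$, let $\bu=\bu(\bg)$ be the unique one of least norm. Let $\br=\bg-\Om^T\bu$. Then $\Om^T\bu$ is the projection of $\bg$ onto $t\,\partial f(\bm0)$, whose support function is $tf$. Therefore
\begin{align}\label{eq.r}
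\E\|\br\|^2=n\rho_N(t),\qquad\langle\bg-\br,\br\rangle=tf(\br).
\end{align}
By uniqueness, $\bu$ and $\br$ are odd functions of $\bg$, so they have mean zero. Translations and coordinate permutations of the torus permute the pixels and the rows of $\Om$, preserving the blocks. Again by uniqueness, the joint law of $(\bg,\bu,\br)$ is invariant under these maps. They act transitively on pixels and on blocks.

\begin{sketch}
We take $\bu$, which is optimal for the zero signal, and overwrite it by $t\bs$ on $\cS$.
\begin{enumerate}
\item Symmetry gives the expected squared residual exactly, apart from a bias term and an interaction between $\cS$ and $\cSb$.
\item The interaction arises only at the boundary of $\cS$. The bias falls short of its maximum there by at least as much. We check this for each family in turn.
\end{enumerate}
\end{sketch}

\textit{Step 1: the residual.} Let $\eps=|\cS|/p$. The vector $\Om^T(t\bs+\bu_{\cSb})$ lies in $t\mathcal{K}_{\cS,\bs}$, and subtracting it from $\bg$ leaves $\br+\Om^T\bu_{\cS}-t\Om^T\bs$. The first two terms have mean zero, so
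\[
\E\,\dist^2(\bg,t\mathcal{K}_{\cS,\bs})\le\E\|\br+\Om^T\bu_{\cS}\|^2+t^2\|\Om^T\bs\|^2.
\]
Since $2\br+\Om^T\bu_{\cS}=\bg+\br-\Om^T\bu_{\cSb}$, we have
\[
\|\br+\Om^T\bu_{\cS}\|^2=\|\br\|^2+\sum_{b\in\cS}\langle\bu_b,\Om_b(\bg+\br)\rangle-\langle\Om^T\bu_{\cS},\Om^T\bu_{\cSb}\rangle.
\]
The expectation of $\langle\bu_b,\Om_b(\bg+\br)\rangle$ does not depend on $b$. Its sum over all $p$ blocks is $\E\langle\bg-\br,\bg+\br\rangle=n(1-\rho_N(t))$. Consequently,
\[
\E\,\dist^2(\bg,t\mathcal{K}_{\cS,\bs})\le n\big[\eps+(1-\eps)\rho_N(t)\big]+\Delta,
\]
where
\[
\Delta:=t^2\|\Om^T\bs\|^2-\E\langle\Om^T\bu_{\cS},\Om^T\bu_{\cSb}\rangle.
\]
As $\mu|\cS|=n\eps\kappa^2$, it remains to prove that $\Delta\le t^2\mu|\cS|$.

\textit{Step 2: family (A).} We bound the entries of $\bs$ by $1$ and those of $\bu$ by $t$. By \eqref{eq.gram},
\[
\Delta\le t^2\sum_{b\in\cS}\Big(\sum_{b'\in\cS}|\langle\Om_b,\Om_{b'}\rangle|+\sum_{b'\in\cSb}|\langle\Om_b,\Om_{b'}\rangle|\Big)\le t^2\mu|\cS|.
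\]

\textit{Step 3: family (B).} Here $\cS$ is a set of pixels. Let $\mathcal{I}_v$ be the set of $i$ for which exactly one of $v$ and $v-e_i$ lies in $\cS$. Let $P=\sum_v|\mathcal{I}_v|$, the number of boundary edges of $\cS$. We prove that
\begin{align}\label{eq.iso}
\|\Om^T\bs\|^2\le4d|\cS|-P,\qquad-\E\langle\Om^T\bu_{\cS},\Om^T\bu_{\cSb}\rangle\le t^2P.
\end{align}
Together these give $\Delta\le4dt^2|\cS|=t^2\mu|\cS|$.

For the first inequality, note that $(\Om^T\bs)_v=\sum_i(\sigma_{v,i}-\sigma_{v-e_i,i})$. Let $m_i$ be the Fourier multiplier of the $i$th backward difference, and let $\widehat\sigma_i$ be the discrete Fourier transform of $v\mapsto\sigma_{v,i}$. At every frequency, $|\sum_im_i\widehat\sigma_i|^2\le\sum_i|m_i|^2\sum_j|\widehat\sigma_j|^2$. By Parseval's identity,
\[
\|\Om^T\bs\|^2\le\sum_v\sum_{i=1}^d\|\bs_v-\bs_{v-e_i}\|^2.
\]
There are $d|\cS|-P/2$ edges with both ends in $\cS$, and each contributes at most $4$. Each of the $P$ boundary edges contributes at most $1$. The total is at most $4d|\cS|-P$.

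For the second inequality, fix $v$ and put
\[
Y=\sum_iu_{v,i},\qquad X_i=-u_{v-e_i,i},\qquad T=\sum_iX_i.
\]
In some order, $(\Om^T\bu_{\cS})_v$ and $(\Om^T\bu_{\cSb})_v$ are $\sum_{i\in\mathcal{I}_v}X_i$ and $Y+\sum_{i\notin\mathcal{I}_v}X_i$. The symmetries that fix $v$ show that the law of $(Y,X_1,\dots,X_d)$ is unchanged by permuting the $X_i$. With $c_1=-\E X_1Y$ and $c_2=-\E X_1X_2$, we get
\begin{align}\label{eq.local}
-\E\big[(\Om^T\bu_{\cS})_v(\Om^T\bu_{\cSb})_v\big]=|\mathcal{I}_v|\big(c_1+(d-|\mathcal{I}_v|)c_2\big).
\end{align}
All entries of $\bu$ have the same law and $\|\bu_v\|\le t$. Hence $\E X_1^2\le t^2/d$ and $\E Y^2\le dt^2$, which gives $c_1\le t^2$. Using $T(Y+T)\ge-Y^2/4$ and $d\ge2$, we also have
\[
c_1+(d-1)c_2=\E X_1^2-\frac1d\,\E[T(Y+T)]\le\frac{t^2}{d}+\frac{t^2}{4}\le t^2.
\]
By linearity, $c_1+jc_2\le t^2$ for all $0\le j\le d-1$. Thus \eqref{eq.local} is at most $t^2|\mathcal{I}_v|$, and summing over $v$ proves \eqref{eq.iso}.\hfill$\square$

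\section{Proof of Proposition \ref{prop.lower}}\label{app.lower}
Let $\cS$ and $\bs$ be associated with $\bx^{(k)}$. Let $\cQ=\{2w,\dots,2w+k-1\}^d$ and $\theta=k^d/n$. Consider a block whose window meets $\cQ$, and let $v$ be its anchor. The window lies inside the patch, so the block belongs to $\cS$. Its entry of $\bs$ is $\chi(v)$ in family (A), and $\chi(v)(1,\dots,1)/\sqrt d$ in family (B). Summing over the blocks that involve a pixel $i\in\cQ$ gives
\begin{align}\label{eq.frozen}
z_i=\kappa\chi(i)\qquad\text{for all }i\in\cQ\text{ and all }\bz\in\partial f(\bx^{(k)}).
\end{align}
None of these blocks wraps around, so \eqref{eq.frozen} holds for either boundary. We may therefore take $\bz_0=\bz_{\cQ}$ in Result \ref{res.beta}, with $\|\bz_0\|^2=\kappa^2k^d$. The subgradient $\Om^T\bs$ has squared norm at most $\mu|\cS|\le\kappa^2(k+3w)^d$. This proves the bound on $\beta$.

Now let the boundary be periodic. Let $\br$ be as in Appendix \ref{app.upper}, and put $\br'=\br_{\overline{\cQ}}$. Blocks outside $\cS$ involve no pixel of $\cQ$, so $\Om_b\br'=\Om_b\br$ for $b\in\cSb$. By \eqref{eq.K}, every subgradient $\bz$ satisfies
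\[
\langle\bz,\br'\rangle\le\langle\bs,\Om\br'\rangle+\sum_{b\in\cSb}\|\Om_b\br\|.
\]
On $\cQ$ we use \eqref{eq.frozen}. On $\overline{\cQ}$ we use $\|\by\|^2\ge2\langle\by,\br'\rangle-\|\br'\|^2$ with $\by=(\bg-t\bz)_{\overline{\cQ}}$. This gives
\[
\dist^2(\bg,t\,\partial f(\bx^{(k)}))\ge\|\bg_{\cQ}-t\bz_0\|^2+2\langle\bg,\br'\rangle-\|\br'\|^2-2t\langle\bs,\Om\br'\rangle-2t\sum_{b\in\cSb}\|\Om_b\br\|.
\]
We take expectations. The first term gives $n\theta(1+\kappa^2t^2)$. The term containing $\bs$ vanishes because $\E\br'=\bm0$. All blocks anchored in $\cQ$ belong to $\cS$, so $|\cSb|\le(1-\theta)p$. By the symmetry among pixels and among blocks,
\[
J_{\bx^{(k)}}(t)\ge n\theta(1+\kappa^2t^2)+(1-\theta)\,\E\big[2\langle\bg,\br\rangle-\|\br\|^2-2tf(\br)\big].
\]
By \eqref{eq.r}, the last expectation equals $\E\|\br\|^2=n\rho_N(t)$.\hfill$\square$

\section{Proof of Theorem \ref{thm.main}}\label{app.main}
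The following lemma controls the effects of the boundary and of the finite size.

\begin{lem}\label{lem.boundary}
The limit $\rho(t)$ exists, and $|\sqrt{\rho_N(t)}-\sqrt{\rho(t)}|\le2\kappa t\sqrt{dw/N}$. For every $\bx$, the values of $\sqrt{J_{\bx}(t)/n}$ for the two boundaries differ by at most the same amount.
\end{lem}
\begin{proof}
Suppose that two operators of norm at most $\sqrt\mu$ differ in at most $\ell$ blocks. Take a subgradient $\Om^T\by$ at $\bx$ for one of them. Keeping $\by$ on the common blocks and choosing admissible values on the rest gives a subgradient for the other, at distance at most $2\sqrt{\mu\ell}$. Thus the two values of $\sqrt{J_{\bx}(t)}$ differ by at most $2t\sqrt{\mu\ell}$.

At most $qdwN^{d-1}$ blocks wrap around, which proves the second claim. For the first, compare the torus of side $LN$ with $L^d$ disjoint tori of side $N$. The two operators differ in at most $L^dqdwN^{d-1}$ blocks, so
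\[
\big|\sqrt{\rho_{LN}(t)}-\sqrt{\rho_N(t)}\big|\le2\kappa t\sqrt{dw/N}.
\]
Exchanging $L$ and $N$ shows that $\sqrt{\rho_N(t)}$ is a Cauchy sequence. Letting $L\to\infty$ gives the bound.
\end{proof}

Since $0\le\rho\le1$, the function $\Psi(\eps,t)$ is non-decreasing in $\eps$, and $\Psi(\eps,t)/\eps$ is non-increasing. The same holds for $\Psi_N$ and for $\psi$. In particular, $\psi$ is continuous on $(0,1]$. Put $\eta=(\eps N)^{-1/2}$, which we may assume to be small. We have
\begin{align}\label{eq.absorb}
\big|\sqrt{\Psi_N}-\sqrt\Psi\big|\le\big|\sqrt{\rho_N}-\sqrt\rho\big|,\qquad\frac{\kappa t}{\sqrt N}\le\eta\sqrt{\Psi(\eps,t)}.
\end{align}

Let $\bx\in\Sigma_s$. Whichever boundary defines $\Sigma_s$, the fraction of periodic blocks that are non-zero at $\bx$ is at most $\eps_+=\min\{1,\eps(1+dw\eta^2)\}$. Proposition \ref{prop.upper}, Lemma \ref{lem.boundary} and \eqref{eq.absorb} give
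\[
\sqrt{J_{\bx}(t)/n}\le\sqrt{\Psi(\eps_+,t)}+4\kappa t\sqrt{dw/N}\le(1+C\eta)\sqrt{\Psi(\eps,t)}.
\]
This holds for all $\bx\in\Sigma_s$ and all $t$. By \eqref{eq.M}, it proves the last inequality in \eqref{eq.main}.

For the first inequality, $\eps^{1/d}N\ge\eps N$ implies that $k\ge1$ and $\eps(1-C\eta^2)\le k^d/n\le\eps$. Proposition \ref{prop.lower}, Lemma \ref{lem.boundary} and \eqref{eq.absorb} give
\[
\sqrt{J_{\bx^\star}(t)/n}\ge\sqrt{\Psi(k^d/n,t)}-4\kappa t\sqrt{dw/N}\ge(1-C\eta)\sqrt{\Psi(\eps,t)}.
\]
We take the infimum over $t$ and apply \eqref{eq.beta}, where $\beta\le C$ by Proposition \ref{prop.lower}. The result is
\[
\sqrt{\delta(\bx^\star)}\ge(1-C\eta)\sqrt{n\psi(\eps)}-C.
\]
Since $n\psi(\eps)\ge n\eps\ge\eta^{-2}$, the additive constant can be absorbed into the factor. This proves \eqref{eq.main}, whose middle inequalities follow from the definitions. The statements on recovery follow from Theorem \ref{thm.known} and the continuity of $\psi$.\hfill$\square$

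\section{Proof of Theorem \ref{thm.oned}}\label{app.oned}
\begin{sketch}
We write the squared residual as an integral over levels $a$. At each level, the integrand is the overflow of a random walk with drift $-a$ that is confined to $[-t,t]$. The stationary law of this walk solves \eqref{eq.fredholm}.
\end{sketch}

Let $\sigma_i=\mathrm{sgn}(x_i-x_{i+1})$. Set $\mathcal{C}_0=\mathcal{C}_n=\{0\}$. For $0<i<n$, set $\mathcal{C}_i=\{t\sigma_i\}$ if $\sigma_i\ne0$, and $\mathcal{C}_i=[-t,t]$ otherwise. Then
\begin{align}\label{eq.string}
\dist^2(\bg,t\,\partial f(\bx))=\min_{u_i\in\mathcal{C}_i}\sum_{i=1}^n(g_i+u_{i-1}-u_i)^2.
\end{align}
In this appendix, $\bu$ denotes the minimizer of \eqref{eq.string} and $r_i=g_i+u_{i-1}-u_i$. For $a\ge0$, define
\begin{align}\label{eq.chain}
W_0=0,\qquad Y_i=W_{i-1}+g_i-a,\qquad W_i=\text{the point of }\mathcal{C}_i\text{ nearest to }Y_i.
\end{align}
The next lemma combines two classical ideas. A taut string minimizes all convex costs at once \cite{grasmair,ls}, and the least variation inside a tube is attained by a path that moves only when forced \cite{lm}.

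\begin{lem}\label{lem.overflow}
For every $a\ge0$, we have $\sum_{i=1}^n(r_i-a)_+=\sum_{i=1}^n(Y_i-W_i)_+$.
\end{lem}
\begin{proof}
We show that both sides equal the minimum of $H(\bu')=\sum_i(g_i-a+u'_{i-1}-u'_i)_+$ over $u'_i\in\mathcal{C}_i$.

Let $\xi_i$ be the indicator of $r_i>a$. Summation by parts gives
\[
H(\bu')\ge\sum_i\xi_i(g_i-a+u'_{i-1}-u'_i)=\sum_i(r_i-a)_++\sum_{i=1}^{n-1}(\xi_{i+1}-\xi_i)(u'_i-u_i).
\]
Optimality of $u_i$ in \eqref{eq.string} means that $(r_{i+1}-r_i)(u'_i-u_i)\ge0$. The difference $\xi_{i+1}-\xi_i$ is either zero or has the sign of $r_{i+1}-r_i$. So the last sum is non-negative, and $\min H=H(\bu)=\sum_i(r_i-a)_+$.

Next, $W_i$ lies between $Y_i$ and any $u'_i\in\mathcal{C}_i$. Hence
\[
(Y_i-W_i)_++(W_i-u'_i)_+=(Y_i-u'_i)_+\le(W_{i-1}-u'_{i-1})_++(g_i-a+u'_{i-1}-u'_i)_+.
\]
Summing over $i$ gives $\sum_i(Y_i-W_i)_+\le H(\bu')$, with equality when $u'_i=W_i$ for all $i$.
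\end{proof}

\textit{The limit of the mean.} Let the $\sigma_i$ be random as in the theorem, independent of $\bg$, and allow $\theta=0$. Replacing $(\bg,\bs)$ by $(-\bg,-\bs)$ preserves the law and changes the sign of $\br$. We also have $(y_+)^2=2\int_0^\infty(y-a)_+\,da$. Lemma \ref{lem.overflow} therefore gives
\begin{align}\label{eq.levels}
\E J_{\bx}(t)=4\int_0^\infty\sum_{i=1}^n\E(Y_i-W_i)_+\,da.
\end{align}
For $i<n$, the sequence $W_i$ is a homogeneous Markov chain on $[-t,t]$. From any state it moves to $-t$ with probability at least $\theta/2+(1-\theta)\overline\Phi(2t)>0$. It thus converges in total variation to a unique stationary law. Let $W$ have this law, and let $Y$ and $W'$ result from one further step. Each summand in \eqref{eq.levels} is at most $\E(g+2t-a)_+$, which is integrable in $a$. By dominated convergence,
\begin{align}\label{eq.stationary}
\lim_{n\to\infty}\frac{\E J_{\bx}(t)}{n}=4\int_0^\infty\E(Y-W')_+\,da.
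\end{align}

Put $F(y)=\PP\{Y>y\}$. By stationarity, $\PP\{W>z\}=\theta/2+(1-\theta)F(z)$ for $-t\le z<t$. Moreover,
\[
F(y)=\E\,\overline\Phi(y+a-W)=\overline\Phi(y+a+t)+\int_{-t}^t\varphi(y+a-z)\,\PP\{W>z\}\,dz.
\]
So $F$ solves \eqref{eq.fredholm}, and $F=F_a$. The variable $(Y-W')_+$ equals $(Y+t)_+$ if the sign at this step is $-1$, and $(Y-t)_+$ otherwise. Its expectation is the bracket in \eqref{eq.R}. Thus the limit in \eqref{eq.stationary} is $R_\theta(t)$. For $\theta=0$, Lemma \ref{lem.boundary} identifies this limit with $\rho(t)$, which proves part 1.

\textit{Almost sure convergence.} Let $\theta>0$. Problem \eqref{eq.string} splits over the segments between consecutive jumps. A segment of length $\ell$ contributes to $J_{\bx}(t)$ an amount in $[0,\ell+4t^2]$, as one sees by setting its interior $u_i$ to zero. This amount depends only on $\ell$ and the two end signs. The lengths are i.i.d.\ geometric, and the signs are i.i.d.\ and independent of the lengths. The contributions therefore form a stationary, $1$-dependent, integrable sequence. The first and last segments contribute $o(n)$ almost surely.

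By the strong law of large numbers, $J_{\bx}(t)/n$ converges almost surely to a constant. Since $J_{\bx}(t)/n\le1+4t^2$, that constant is $R_\theta(t)$. All subgradients have norm at most $2\sqrt n$, so $\sqrt{J_{\bx}(t)/n}$ is $2$-Lipschitz in $t$. Hence, almost surely, the convergence is uniform on bounded intervals.

Finally, let $\cQ=\{1<i<n:\sigma_{i-1}\sigma_i=-1\}$. Then $|\cQ|/n\to\theta^2/2$ almost surely, and every subgradient has $z_i=2\sigma_i$ on $\cQ$. This gives $J_{\bx}(t)\ge4t^2|\cQ|$, while $J_{\bx}(0)=n$. So the minimizing $t$ stays bounded, and $U(\bx)/n\to\inf_tR_\theta(t)$. It also shows that \eqref{eq.beta} applies with $\beta\le\sqrt{n/|\cQ|}$, which stays bounded. Thus $\delta(\bx)/n$ has the same limit.\hfill$\square$

\section{Proof of Theorem \ref{thm.sharp}}\label{app.sharp}
We first find the decay of $\rho$, using Wald's exponential identity for a random walk between two barriers. The analogous quantities for Brownian motion are studied in \cite{ls,lm}.

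\begin{lem}\label{lem.rho}
For one-dimensional TV, $0<\rho(t)\le\pi^2/(24t^2)$ for all $t>0$, and $t^2\rho(t)\to\pi^2/24$ as $t\to\infty$.
\end{lem}
\begin{proof}
Take the stationary variables $W,Y,W'$ of Appendix \ref{app.oned}, with $\theta=0$ and $a>0$. Let $O=(Y-t)_+$ and $V=(-t-Y)_+$, so that $W'=Y-O+V$. By \eqref{eq.stationary},
\[
\rho(t)=4\int_0^\infty\E O\,da.
\]
Stationarity gives $\E W'=\E W$. It also gives $\E e^{2aW'}=\E e^{2aY}$, because $\E e^{2a(g-a)}=1$. These two identities read
\begin{align}\label{eq.wald}
\E V=\E O+a,\qquad e^{4at}\,\E\big(e^{2aO}-1\big)=\E\big(1-e^{-2aV}\big).
\end{align}
Since $e^y-1\ge y$ and $1-e^{-y}\le y$, we get $e^{4at}\E O\le\E O+a$. Therefore
\[
\rho(t)\le4\int_0^\infty\frac{a\,da}{e^{4at}-1}=\frac{\pi^2}{24t^2}.
\]

For the reverse bound, let $a\le1$. Given $W$, each of $O$ and $V$ has the law of $X=(g-c)_+$ for some $c\ge-1$. The probability density proportional to $y\varphi(y+c)$ on $y>0$ decreases in the likelihood ratio order as $c$ increases. Hence $\E[X^2e^{2X}]/\E X$ is at most its value $C_0$ at $c=-1$. We now use $e^y-1\le y+y^2e^y/2$ and $1-e^{-y}\ge y-y^2/2$, valid for $y\ge0$, in \eqref{eq.wald}. This gives
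\[
e^{4at}(1+C_0a)\,\E O\ge(1-C_0a)(\E O+a).
\]
So there are absolute constants $a_0,C_1>0$ such that $\E O\ge a/(e^{4a(t+C_1)}-1)$ for $0<a\le a_0$. It follows that
\[
\rho(t)\ge\frac{1}{4(t+C_1)^2}\int_0^{4a_0(t+C_1)}\frac{y\,dy}{e^y-1}.
\]
The integral is positive and tends to $\pi^2/6$ as $t\to\infty$.
\end{proof}

\textit{Proof of \eqref{eq.finite}.} Let $\bx\in\Sigma_s$. On a cycle of length $Ln$, place $L$ copies of the sign pattern of $\bx$. Let $\cS$ consist of the jumps of these copies and the $L$ edges that join them, and set $\sigma_b=0$ on the joining edges. Then $\mathcal{K}_{\cS,\bs}$ is the product of $L$ copies of $\partial f(\bx)$. Proposition \ref{prop.upper} gives
\[
J_{\bx}(t)\le n\,\Psi_{Ln}\Big(\frac{s+1}{n},t\Big).
\]
Letting $L\to\infty$ and minimizing over $t$ proves the first inequality. The second follows from Lemma \ref{lem.rho}, since
\begin{align}\label{eq.amgm}
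\psi(\eps)\le\eps+\inf_{t>0}\Big\{4\eps t^2+\frac{(1-\eps)\pi^2}{24t^2}\Big\}=\eps+\pi\sqrt{\tfrac23\eps(1-\eps)}.
\end{align}

\textit{The sharp threshold.} Fix $0<\lambda<1$. By Lemma \ref{lem.rho}, there is $t_0>0$ such that $\rho(t)\ge\lambda\pi^2/(24t^2)$ for $t\ge t_0$. For these $t$, the calculation in \eqref{eq.amgm} gives $\Psi(\eps,t)\ge\pi\sqrt{2\lambda\eps(1-\eps)/3}$. The function $\rho$ is non-increasing, because the sets $t\,\partial f(\bm0)$ increase with $t$. So for $t\le t_0$ we have $\Psi(\eps,t)\ge\rho(t_0)>0$. Since $\lambda$ is arbitrary, these bounds and \eqref{eq.amgm} show that $\psi(\eps)\sim\pi\sqrt{2\eps/3}$ as $\eps\to0$.

In one dimension $\eps N=s$, which tends to infinity. Theorem \ref{thm.main} thus shows that both $\delta(\bx^\star)$ and $\delta^*(s)$ equal $(1+o(1))\pi\sqrt{2sn/3}$. Since $\sqrt n=o(\sqrt{sn})$, part 2 follows from Theorem \ref{thm.known}.

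For part 1, \eqref{eq.gordon} bounds the failure probability of each $\bx\in\Sigma_s$ by $\exp(-c_\gamma\sqrt{sn})$ for large $n$, with $c_\gamma>0$. The descent cone depends only on $\mathrm{sgn}(\Om\bx)$, and so does the event that $\bx$ is recovered. The number of sign patterns is at most $\sum_{j\le s}2^j\binom nj\le(2en/s)^s$. As $s/n\to0$, we have $s\log(2en/s)=o(\sqrt{sn})$, and a union bound completes the proof.\hfill$\square$

\end{document}
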